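# Optimal Exploration in Strongest Link Team Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A labor platform that staffs jobs with teams sees how each team performs, but not what each member contributes. Johari, Kamble, Krishnaswamy and Li model this problem with teams of two, in which each worker is independently good with probability $p$. In their Strongest Link model, a team succeeds if it contains a good worker. They compare two algorithms, the 1-chain and the 2-chain, and report that the better one changes at $p=1/2$. They do not determine how well an arbitrary policy can do.

We prove lower bounds on the regret of all policies and design algorithms that meet or approach them. We determine the asymptotically optimal regret exactly for $p\le 0.4588$, to within $5.1\%$ for $p\ge 1/2$, and to within $10\%$ for every $p$. The 1-chain is optimal among all policies if and only if $p\le p_1$, where $p_1=0.4433\ldots$ is an explicit algebraic number. We also show that the reported reversal at $p=1/2$ does not occur.

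## 1 Introduction

When a platform assigns a team to a job, the client's rating describes the team as a whole. To learn about individuals, the platform has to move them between teams, and every such move affects a real job. This is especially delicate when one strong worker can carry a team. A successful team may contain a second strong worker who is needed elsewhere, and the only way to find out is to break the team up.

Johari, Kamble, Krishnaswamy and Li [1] capture this situation in their *Strongest Link* model. Each worker has type 1 with probability $p$ and type 0 otherwise. In every period all workers are matched into teams of two, and each team earns the larger of its two types. The platform minimizes its cumulative regret against a platform that knows the types.

The first period reveals some teams of two 0 workers, who can then be used to test others. The *1-chain* algorithm of [1] uses such a team to test both members of one successful team. The *2-chain* tests one member from each of two successful teams, and matches the two displaced workers to each other. We ask how far these algorithms can be improved when every adaptive policy is allowed.

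*Good workers in the minority.* We find the optimal regret for all $p\le p_2=0.4588\ldots$. Up to $p_1=0.4433\ldots$, the 1-chain attains it. Between $p_1$ and $p_2$, it is attained by a specific mixture of 1-chains and 2-chains. For $p_2<p<1/2$, our upper and lower bounds are within $10\%$ of each other.

*Good workers in the majority.* For $p\ge1/2$ we give closed-form bounds that are within $5.1\%$ of each other. The algorithm uses chains of three teams and reuses the information they leave behind. At $p=1/2$, the optimal regret per worker lies between $5/16$ and $7/22$.

*The earlier algorithms.* No policy reduces the regret of the 1-chain by more than $20\%$ for any $p$, while a reduction of $15\%$ is possible at $p=1/2$. The 2-chain analyzed in [1] already beats the 1-chain just below $1/2$, contrary to [1, Proposition 8].

| $p$ | 1-chain | Our algorithm | Lower bound for all policies |
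|---|---|---|---|
| 0.45 | 0.1888 | 0.1868 | 0.1868 |
| 0.5 | 0.3750 | 0.3182 | 0.3125 |
| 0.6 | 0.1867 | 0.1669 | 0.1619 |
| 0.8 | 0.0300 | 0.0290 | 0.0289 |

*Organization of the paper.* Section 2 reviews earlier work, and Section 3 sets up the model. Sections 4 and 5 treat $p\le1/2$ and $p\ge1/2$, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

The model, the unknown worker graph and the chain construction are due to [1]. For the companion Weakest Link model, that paper proves a lower bound by swapping the types of two workers whom the platform cannot tell apart. We use a swap of this kind in Lemma 3.

The closest later work is by Eichhorn, Banerjee and Kempe [2], who let an adaptive adversary choose the types. Their Strongest Link bounds coincide when at least $10/19$ of the workers have type 0. Adversarial lower bounds do not apply to random types, and their upper bound at $p=1/2$ is $2/5$ per worker. Like them, we track the excess of known 0 workers over known 1 workers.

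Eppstein, Goodrich and Hirschberg [3] study the same feedback with the aim of identifying all types in few rounds. Matching bandits [4, 5] concern noisy rewards and the growth of regret with the horizon. Neither line of work gives the constants studied here.

The posterior in our problem is a hard-core model on the graph of past teams. Bounding such a model through local constraints and linear programming duality is the idea behind the occupancy method of Davies, Jenssen, Perkins and Roberts [6]. Here the graph is built adaptively, and the main constraint links consecutive periods.

## 3 The Model

1. **Workers and types.** There are $N$ workers, with $N$ even. Their types $\theta_i$ are i.i.d. Bernoulli$(p)$, where $p\in(0,1)$ is known. We write
$$q=1-p,\qquad \lambda=\frac qp,\qquad \mu=\frac q{1+q},\qquad r=1-2\mu=\frac p{1+q},\qquad \Delta=\frac12-p .$$

2. **Decisions and feedback.** In each period $t=1,2,\dots$ a policy chooses a perfect matching based on the history. Team $\{i,j\}$ earns the observed payoff $\max\{\theta_i,\theta_j\}$. It *fails* if this payoff is 0.

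3. **Objective.** The loss in a period is the payoff of the best matching minus the payoff earned. The regret is the expected total loss divided by $N$. Let $R_-(p)$ and $R_+(p)$ be the lower and upper limits, as $N\to\infty$, of the optimal regret. We write $R(p)$ when they agree.

Suppose there are $N_1$ workers of type 1, and a matching has $N_{00}$ teams of type 0–0 and $N_{11}$ of type 1–1. Then $N_{11}-N_{00}=N_1-N/2$, and the loss is $\min\{N_{00},N_{11}\}$.

We call an expected count divided by $N$ a *mass*. Let $C_t$ and $F_t$ be the masses of 1–1 teams and of failed teams in period $t$. Under any policy, the regret of period $t$ is $C_t-O(N^{-1/2})$ if $p\le1/2$, and $F_t-O(N^{-1/2})$ if $p\ge1/2$.

### 3.1 The state and the basic moves

A *known 0* is a worker who has been in a failed team. A *known 1* is a worker who has been in a successful team with someone who is now a known 0. All others are *unknown*. The *unknown worker graph* joins two unknown workers if they have been teammates.

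Given the history, the unknown 0 workers form an independent set $I$ of this graph, with probability proportional to the *weight* $\lambda^{|I|}$. Distinct components are therefore independent. A component of size one is a *single*, and one of size two is a *pair*. Each member of a pair is a 0 with probability $\mu$, and the pair is 1–1 with probability $r$. A *$k$-path* is a component that is a path on $k$ workers.

Our algorithms match each known 1 permanently with a known 0. The remaining known 0s are *spare*. There are three kinds of move.

- **$k$-chain.** Take two spare 0s and $k$ pairs $a_1b_1,\dots,a_kb_k$. Match the spare 0s with the *ends* $a_1$ and $b_k$, and form the *cross teams* $b_1a_2,\dots,b_{k-1}a_k$.
- **Join.** Match two singles to each other.
- **Close.** Match each interior worker of a 3-path or 4-path with a spare 0, and match its two endpoints to each other.

A pair or 4-path that takes part in no move repeats teams it has already formed.

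**Lemma 1 (Outcomes of the moves).** *Let $Z=1+2\lambda$, $Z_3=1+3\lambda+\lambda^2$ and $Z_4=1+4\lambda+3\lambda^2$. The expected numbers of failed teams and of components left by a move are the entries below, divided by the total weight.*

| Move | Total weight | Failures | Singles | Pairs | 3-paths | 4-paths |
|---|---|---|---|---|---|---|
| 1-chain | $Z$ | $2\lambda$ | 0 | 0 | 0 | 0 |
| 2-chain | $Z^2$ | $2\lambda Z+\lambda^2$ | $2\lambda(1+\lambda)$ | $Z$ | 0 | 0 |
| 3-chain | $Z^3$ | $2\lambda Z^2+2\lambda^2Z$ | $2\lambda^2(1+\lambda)$ | $\lambda^2Z$ | $2\lambda Z_3$ | $Z_4$ |
| Join | $(1+\lambda)^2$ | $\lambda^2$ | 0 | $Z$ | 0 | 0 |
| Close a 3-path | $Z_3$ | $\lambda+\lambda^2$ | 0 | $Z$ | 0 | 0 |
| Close a 4-path | $Z_4$ | $2\lambda+3\lambda^2$ | $2\lambda(1+\lambda)$ | $Z$ | 0 | 0 |

*After any move, its participants include at least as many known 0s as known 1s. They include exactly one more if a single or a 3-path is left.*

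By the next lemma, it is enough to analyze an algorithm for a fixed number of periods.

**Lemma 2 (Finishing).** *After a fixed number of periods of these moves, let $u$ be the limiting mass of pairs and $W$ that of unknown workers. Let $V$ be the limiting mass of spare 0s and of unknown workers outside pairs. The platform can finish with additional regret at most $2W+o(1)$. If $V<ru$, it can finish with additional regret at most $V(1+1/r)+o(1)$.*

The 1-chain algorithm makes as many 1-chains as possible in each period. For $p\le 1/2$, define
$$M_2=\tfrac12-q^2,\qquad M_{t+1}=2\mu M_t-\Delta .$$
As we check in the appendix, the limiting regret of the 1-chain is
$$R_1(p)=\frac{p^2}2+r\sum_{t\ge2}M_t^+\quad (p\le\tfrac12),\qquad R_1(p)=\frac{q^2}2(1+2\lambda)\quad(p\ge\tfrac12).\tag{1}$$

### 3.2 Constraints on an arbitrary policy

Call a team *open* if it contains no known 0 when it is formed. A member of an open team is *touched* if she has previously been matched with a 0 other than her current teammate. The platform need not know who is touched. We divide the open teams of period $t$ into four kinds, with the following masses:

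- $n_t$: neither member is touched, and the team is new;
- $\rho_t$: neither member is touched, and the team has been formed before;
- $h_t$: exactly one member is touched;
- $c_t$: both members are touched.

Let $m_t=n_t+\rho_t+h_t+c_t$. Let $y_t$ be the mass of unknown 0 workers at the start of period $t$. Note that $y_2=pq$ and $h_1=0$.

**Lemma 3.** *For every $p$, every $N$, every policy and every $t\ge2$,*
$$C_t=p^2n_t+r\rho_t+ph_t+c_t,\qquad y_{t+1}=2pq\,n_t+2\mu\rho_t+qh_t,\tag{2}$$
$$m_t\ge y_t-\Delta,\qquad 2q\,n_t\le ph_t+2c_t+qh_{t-1}.\tag{3}$$

Among open teams, only those of the first kind can reveal 0 workers. The second inequality in (3) says that a policy cannot form them without also forming teams with touched members, in the same period or the one before. Such teams are more often 1–1.

## 4 Good Workers in the Minority

**Regret and learning.** When $p\le1/2$, regret comes from 1–1 teams. Replacing a repeated pair by the cross team of a 2-chain raises the current loss by $\mu^2$. It also produces spare 0s and singles, which together are worth $(2+q)\mu^2$ fewer repeated pairs in the next period. This trade is profitable only if enough costly periods remain.

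**Mixed Chains.** In each period $t\ge2$, join all singles and make a mass $x_t$ of 2-chains. Use the remaining spare 0s for as many 1-chains as possible.

Let $p_1=0.4433\ldots$ and $p_2=0.4588\ldots$ be the values of $p\in(0,1/2)$ at which, respectively,
$$8q^4+6q^3+q^2-2q-1=0\qquad\text{and}\qquad 2q^6+12q^5+14q^4+7q^3-q^2-3q-1=0.$$
Both polynomials are increasing for $q\ge1/2$, so these values are unique.

**Proposition 4 (The optimal regret).** *For $p\le p_2$,*
$$R(p)=\frac{p^2}2+rM_2^++rM_3^++\kappa M_4^+,\qquad\text{where }\ \kappa=\frac{q^2+2q-1}{2q(2+q)}.$$
*For $p\le p_1$, this value is attained by the 1-chain. For $p_1<p\le p_2$, it is attained by Mixed Chains with $x_2=M_4/\big(2\mu^3(2+q)\big)$ and $x_t=0$ for $t>2$.*

The threshold $p_1$ is the point at which $M_4$ becomes positive. Above it, the optimal policy makes just enough 2-chains to eliminate the loss in period 4.

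Closer to $1/2$, losses persist for more periods, and we use a bound with an arbitrary horizon.

**Proposition 5 (Bounds up to $p=1/2$).** *For $p\le1/2$ and every $T\ge2$,*
$$R_-(p)\ge L_T(p):=\frac{p^2}2+pq\,\nu_2-\Delta\sum_{t=2}^T\nu_t,\qquad\text{where }\ \nu_t=1-q^2-(2\mu-q^2)q^{T-t}.$$
*In particular, $R_-(1/2)\ge5/16$. For $p_2<p<1/2$, Mixed Chains achieves $R_+(p)\le1.095\,\sup_TL_T(p)$.*

## 5 Good Workers in the Majority

**Regret and learning.** When $p\ge1/2$, regret comes from failed teams. Every 0 must eventually find a 1 of her own, and this search inevitably reveals a mass $\lambda q$ of 0 workers. A failure between two unknown workers reveals two of them, whereas a failed test by a known 0 reveals only one. A good policy should therefore keep failed tests rare. Some failed tests in periods 2 and 3 cannot be avoided, which gives the following bound.

**Proposition 6 (A lower bound for all policies).** *For $p\ge1/2$,*
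$$R_-(p)\ge L(p):=\frac{q^2}2\Big(1+\lambda+\mu+\mu(1+\mu)\frac{pq}{1+pq}\Big).$$

**Recycled Chains.** In each period $t\ge2$:

1. Join all singles, and close every 3-path using the spare 0 created with it.
2. Close as many 4-paths as the remaining spare 0s allow.
3. Use any spare 0s still left for chains. A fraction $\lambda$ of these are 3-chains, and the rest are 2-chains.

**Proposition 7 (Regret of Recycled Chains).** *For $p\ge1/2$,*
$$R_+(p)\le U(p):=\frac{q^2}2\Big(1+\lambda+\frac{\lambda(1+\lambda)(1+2\lambda)}{1+4\lambda+5\lambda^2+\lambda^3}\Big)\le1.051\,L(p).$$

Since $U(1/2)=7/22$, Propositions 5 and 7 determine the optimal regret at $p=1/2$ to within $1.9\%$. As $p\to1$, both $L$ and $U$ equal $q^2/2+q^3+q^4/2+O(q^5)$.

### 5.1 The 1-chain and 2-chain algorithms revisited

**Proposition 8 (How far the 1-chain can be improved).** *The 1-chain is asymptotically optimal if and only if $p\le p_1$. Moreover, $R_-(p)\ge\frac45R_1(p)$ for every $p$, and $R_+(1/2)\le\frac{28}{33}R_1(1/2)$.*

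In the 2-chain algorithm of [1], each remaining 0–0 team runs a sequence of *epochs*. An epoch is a 2-chain, followed by one period in which any resulting single is tested by a spare 0. We take the version analyzed in the appendix of [1], where a pair left by an epoch returns to the pool. A 0–0 team that finds only one pair makes a 1-chain, and one that finds none waits.

**Proposition 9 (No reversal at $1/2$).** *Let $R_2(p)$ be the upper limit, as $N\to\infty$, of the regret of this 2-chain algorithm. Then*
$$\limsup_{p\uparrow1/2}R_2(p)\le\frac7{20}<\frac38\le\liminf_{p\uparrow1/2}R_1(p).$$

**Comment.** The main text of [1] instead keeps the leftover pair together forever. That version does not reverse at $1/2$ either. It freezes a mass $q^2r^2/2$ of 1–1 teams in period 2, so its regret is infinite whenever $p<1/2+q^2r^2/2$.

## 6 Conclusion

When one good worker is enough to carry a team, testing successful teams one at a time is optimal exactly when $p\le0.4433\ldots$. Above this level, the platform gains by also letting unknown workers test each other. The largest possible saving over all $p$ is between $15\%$ and $20\%$ of the regret. We have not determined the exact optimum for $p>p_2$, and closing the remaining gap is open.

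## References

[1] R. Johari, V. Kamble, A. K. Krishnaswamy and H. Li. Exploration vs. exploitation in team formation. arXiv:1809.06937, 2018.

[2] M. Eichhorn, S. Banerjee and D. Kempe. Online team formation under different synergies. arXiv:2210.05795, 2022.

[3] D. Eppstein, M. T. Goodrich and D. S. Hirschberg. Combinatorial pair testing: distinguishing workers from slackers. arXiv:1305.0110, 2013.

[4] F. Sentenac, J. Yi, C. Calauzènes, V. Perchet and M. Vojnovic. Pure exploration and regret minimization in matching bandits. ICML, 2021.

[5] R. Gaudel and M. Rodet. Unimodal mono-partite matching in a bandit setting. arXiv:2208.01511, 2022.

[6] E. Davies, M. Jenssen, W. Perkins and B. Roberts. Independent sets, matchings, and occupancy fractions. *Journal of the London Mathematical Society* 96, 2017.

## A Proofs of all results

For lower bounds, we condition on the policy's internal randomness and so assume that it is deterministic.

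For upper bounds, we work with limiting masses. The moves of one period act on disjoint components and are independent given the history. By induction and the law of large numbers, in any fixed period each count divided by $N$ converges in $L^1$ to the value obtained by replacing outcomes with their means. For finite $N$, the platform makes the prescribed moves as far as the actual counts allow. It sets aside the $o(N)$ workers left over and matches them among themselves. It treats them as unknown workers outside pairs when it finishes as in Lemma 2.

### Proof of Lemma 1

In a chain, each end test fails with probability $\mu=\lambda/Z$, and each cross team fails with probability $\mu^2$. This gives the failure counts. An end that is a 0 reveals her old partner to be a 1. An end that is a 1 leaves her old partner unconstrained. A 1-chain leaves no unknown worker.

In a 2-chain with both ends 1, the cross team becomes a pair (weight $Z$) or fails (weight $\lambda^2$). If exactly one end is a 0 (weight $2\lambda(1+\lambda)$), a single remains. If both are, nothing remains.

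In a 3-chain there are three cases.

- Both ends are 1. The inner workers form a 4-path (weight $Z_4$), unless a cross team fails (weight $2\lambda^2(1+\lambda)$), which leaves a single.
- Exactly one end is 0. A 3-path remains (weight $2\lambda Z_3$), unless its cross team fails (weight $2\lambda^3$), which leaves nothing.
- Both ends are 0. The middle pair remains (weight $\lambda^2Z$).

A join yields a pair (weight $Z$) or fails (weight $\lambda^2$). When a path is closed and its interior consists of 1s, its endpoints behave as in a join. An interior 0 of a 3-path (weight $\lambda$) reveals both endpoints. An interior 0 of a 4-path (weight $2\lambda(1+\lambda)$) leaves the far endpoint as a single.

Counting the known workers in each case gives the last claim. ∎

### Proof of Lemma 2

Play one matching that keeps the permanent 0–1 teams, repeats the pairs, and matches everyone else arbitrarily. Its regret is at most $\min\{W,V\}+o(1)$. Call its successful teams, other than the permanent ones, *candidates*. Each candidate contains a previously unknown worker, so their mass is at most $W+o(1)$.

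In each later period, every remaining failed team tests both members of an untested candidate, as long as candidates remain. Pairs are tested first. If both new teams succeed, they are kept forever. Otherwise the candidate is 0–1 and is restored.

If every remaining failed team makes a test, then $N_{00}$ is at most the number of tests. If not, no candidate remains untested and $N_{11}=0$. So the total loss in these periods is at most the total number of tests, which proves the first bound.

Pairs are independently 1–1 with probability $r$, and the failed teams have mass at most $V+o(1)$. If $V<ru$, the pairs run out with probability $o(1)$, and the mass of tests is at most $V/r+o(1)$. ∎

### Proof of Lemma 3

Fix the history, an open team, and the types of all other workers. These determine the kind of the team. A touched member is a 1, since otherwise she would be a known 0. An untouched member is unconstrained by the history, except that two former teammates cannot both be 0. So the probabilities that the team is 1–1 and 0–1 are, for the four kinds,
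$$(p^2,\,2pq),\qquad(r,\,2\mu),\qquad(p,\,q),\qquad(1,\,0).$$
Every 1–1 team is open, and a 0 worker remains unknown exactly when she is in an open 0–1 team. This proves (2).

The teams have total mass $1/2$, and the known 0s have mass $q-y_t$. Hence $m_t\ge\frac12-(q-y_t)=y_t-\Delta$.

For the last inequality, condition on the history before period $t$. Let $i$ be a member of an open team, and let $j$ be her teammate in period $t-1$. Put
$$\alpha_i=\Pr(\theta_i=0),\qquad\beta_i=\Pr(\theta_i=0\text{ and }j\text{ has had a 0 teammate other than }i).$$
The following three events are disjoint.

1. $\theta_i=0$. This has probability $\alpha_i$.
2. $\theta_i=1$ and all past teammates of $i$ are 1s. Flipping $\theta_i$ is a bijection with the first event that preserves the history. So this has probability $\alpha_ip/q$.
3. $\theta_i=1$ and $\theta_j=0$. Take any assignment counted by $\alpha_i$ but not by $\beta_i$, and swap the types of $i$ and $j$. This preserves both the history and the prior probability. So this event has probability at least $\alpha_i-\beta_i$.

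Thus $\alpha_i(2+p/q)\le1+\beta_i$, that is, $\alpha_i\le\mu(1+\beta_i)$.

Sum over all members of open teams and take expectations. The $\alpha_i$ add up to the mass of 0 workers in open teams, which is $2qn_t+2\mu\rho_t+qh_t$. In the event defining $\beta_i$, worker $i$ was the 0 member of an open team of period $t-1$ with exactly one touched member. So the $\beta_i$ contribute a mass of at most $qh_{t-1}$. Therefore
$$2qn_t+2\mu\rho_t+qh_t\le\mu\,(2m_t+qh_{t-1}).$$
Dividing by $\mu=q/(1+q)$ and cancelling gives the claim. ∎

### A duality identity

Take $\nu_t,w_t\ge0$ for $2\le t\le T$, and set both to zero for $t>T$. Define the *reduced costs*
$$\begin{aligned}\sigma^n_t&=p^2+2pq\,\nu_{t+1}+2qw_t-\nu_t, &\qquad\sigma^\rho_t&=r+2\mu\nu_{t+1}-\nu_t,\\ \sigma^h_t&=p+q\nu_{t+1}-pw_t-qw_{t+1}-\nu_t, &\sigma^c_t&=1-2w_t-\nu_t,\end{aligned}$$
and let $G_t=\sigma^n_tn_t+\sigma^\rho_t\rho_t+\sigma^h_th_t+\sigma^c_tc_t$. Substituting (2), $y_2=pq$ and $h_1=0$ gives
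$$\begin{aligned}\sum_{t=2}^TC_t={}&pq\,\nu_2-\Delta\sum_{t=2}^T\nu_t+\sum_{t=2}^TG_t\\&+\sum_{t=2}^T\Big[\nu_t(m_t-y_t+\Delta)+w_t(ph_t+2c_t+qh_{t-1}-2qn_t)\Big].\end{aligned}\tag{4}$$
The last sum is nonnegative by (3), and $C_1=p^2/2$. So if $p\le1/2$ and $G_t\ge0$ for all $t$ under every policy, then
$$R_-(p)\ge\frac{p^2}2+pq\,\nu_2-\Delta\sum_{t=2}^T\nu_t.\tag{5}$$

In a team formed from members of two different pairs, each member is independently touched with probability $\mu$. A unit mass of such teams therefore contributes
$$(n,h,c)=(1-\mu)^2\,(1,\,2q,\,q^2).\tag{6}$$

### The dynamics of Mixed Chains

At the start of a period, let $u$ be the mass of pairs, $2d$ that of spare 0s, and $2s$ that of singles. Then $(u_2,d_2,s_2)=\big(\frac{1-q^2}2,\frac{q^2}2,0\big)$. Suppose that $x\le d$ and $u\ge d+x$. The cases in the proof of Lemma 1 give the next state:
$$\begin{aligned}u'&=u-d-x+rx+(1-q^2)s,\\ d'&=2\mu(d-x)+(\mu+\mu^2)x+q^2s,\\ s'&=\mu(1-\mu)x.\end{aligned}\tag{7}$$
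The open teams consist of $u-d-x$ repeated pairs, $x$ cross teams and $s$ joins.

In such a period, both inequalities in (3) are equalities. The first is tight because no two known 0s are matched together. For the second, cross teams contribute equally to both sides by (6), and the joins satisfy $2qs_t=qh_{t-1}$.

Now take $x=0$ throughout. For $p\le1/2$, (2) and (3) give $m_t=M_t^+$ and $C_t=rM_t^+$. For $p\ge1/2$, we have $d_t=(2\mu)^{t-2}q^2/2$ and $ru_t-d_t=p-1/2$. So the pairs never run out, and $F_t=2\mu d_t$. The finishing procedure of Lemma 2 is itself the 1-chain, and (1) follows.

Next let $p<1/2$, with $x_2=x$ and $x_t=0$ for $t>2$. Then $m_3=M_3-2\mu^2x$. Provided $u_3\ge d_3$, we have $C_3=r(m_3-q^2s_3)$ and $y_4=2\mu(m_3-q^2s_3)$. Since $q^2s_3=q\mu^2x$, the limiting regret is
$$\frac{p^2}2+rM_2+\mu^2x+r\sum_{t\ge3}\Big(M_t-(2\mu)^{t-3}(2+q)\mu^2x\Big)^+.\tag{8}$$

### Proof of Proposition 4

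Expanding gives $2(1+q)^2M_4=1+2q-q^2-6q^3-8q^4$. Hence $M_4>0$ exactly when $p>p_1$, and $M_4\le\mu^3(2+q)q^2$ exactly when $p\le p_2$. For $p_1<p\le1/2$ we also have
$$r\le\tfrac13<\frac1{2+q}\le0.4<1-4\mu^2=r(1+2\mu).\tag{9}$$
Since $r+2\mu\kappa=1/(2+q)$, it follows that $0<\kappa<r$ in this range.

*Lower bound.* If $M_2\le0$, the first period gives the bound. Otherwise let $T$ be the largest $t\le4$ with $M_t>0$. If $T=4$, set $\nu_4=\kappa$. For $t\le\min\{T,3\}$, set $\nu_t=r+2\mu\nu_{t+1}$. Let $w_2=0$, and let $w_t=q\nu_t/2$ for $t\ge3$.

For $t\ge3$ we have $\nu_{t+1}\le r$ and $\nu_t\le r+2\mu\nu_{t+1}\le1-4\mu^2$. Therefore $\sigma^\rho_t\ge0$ and $\sigma^n_t=(1-q^2)\sigma^\rho_t\ge0$. Since $q\ge1/2$, also
$$\sigma^h_t\ge\frac q2\big(p-(1+p)\nu_{t+1}\big)\ge0,\qquad\sigma^c_t=1-(1+q)\nu_t\ge1-\frac{p(1+3q)}{1+q}\ge0.$$

In period 2, every open team either repeats a pair or takes its members from two different pairs. A repeated pair has reduced cost $\sigma_2^\rho=0$. By (6), a team of the other sort has expected reduced cost
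$$(1-\mu)^2\big(\sigma^n_2+2q\sigma^h_2+q^2\sigma^c_2\big)=\mu^2\big(1-(2+q)\nu_3\big)\ge0.$$
So every $G_t$ is nonnegative, and (5) applies. By the recursion for $M_t$, its right side is the stated value.

*Upper bound.* For $p\le p_1$ the stated value is $R_1(p)$. For $p_1<p\le p_2$, the stated $x=x_2$ satisfies $x\le d_2$, and $u_2\ge2d_2$ because $q^2<1/3$. So period 2 is feasible.

This choice of $x$ makes $m_3-q^2s_3=\Delta/(2\mu)$. Since $s_3\le x/4\le1/24$ and $\Delta>0.04$,
$$2\mu(u_3-d_3)=2\mu(m_3-s_3)=\Delta-2pq\,s_3>0.$$
Thus (8) applies, and its terms with $t\ge4$ vanish. What remains is
$$\frac{p^2}2+rM_2+rM_3+\mu^2x\big(1-r(2+q)\big)=\frac{p^2}2+rM_2+rM_3+\kappa M_4.\qquad∎$$

### Proof of Proposition 5

*Lower bound.* Put $A_t=(2\mu-q^2)q^{T-t}$, so that $\nu_t=1-q^2-A_t\ge r$. Let $w_t=pq^2$. For $t<T$,
$$\sigma^n_t=2\Delta A_t,\qquad\sigma^\rho_t=r(q^2-A_t),\qquad\sigma^h_t=0,\qquad\sigma^c_t=2\Delta q^2+A_t.$$
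Here $0\le A_t\le q(2\mu-q^2)\le q^2$, because $(1+q)^2\ge2$. For $t=T$,
$$\sigma^n_T=q^2r(2q+2q^2-1),\qquad\sigma^\rho_T=0,\qquad\sigma^h_T=qr\big(1-pq(1+q)\big),\qquad\sigma^c_T=1-2pq^2-r.$$
All eight quantities are nonnegative, so (5) gives $R_-\ge L_T$. At $p=1/2$, we have $L_T\to\frac18+\frac14\cdot\frac34=\frac5{16}$.

*The algorithm.* Let $p_2<p<1/2$, so that $1/2<q<0.542$ and $\mu>1/3$. Set $x_t=d_t$ as long as $u_t\ge2d_t$ and this choice gives $u_{t+1}\ge d_{t+1}$. From the first period $S$ in which this fails, set $x_t=0$. The period $S$ is finite because $y_{t+1}\le m_t=y_t-\Delta$ for $t<S$.

For $t\le S$ we have $d_t\le u_t\le3d_t$ and $s_t\le d_t/2$. Indeed, these hold at $t=2$, and with $x=d$, (7) gives
$$u'-3d'\le(2-5\mu-3\mu^2)d+(1-4q^2)s\le0,\qquad\frac{s'}{d'}\le\frac{1-\mu}{1+\mu}\le\frac12.$$

Take $T=S+1$ if $u_{S+1}\ge d_{S+1}$, and $T=S$ otherwise. Then (3) is tight through period $T$. Write $X=\sum_{t\ge2}C_t$. By (4), the regret exceeds $L_T$ by $\sum_{t\le T}G_t+\sum_{t>T}C_t$. We show that this excess is at most $0.13X$.

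We use the following bounds, where $t<T$:
$$2\Delta\le0.084,\quad q^2\le0.294,\quad2\Delta q^4\le0.008,\quad q\sigma^n_T\le0.036,\quad A_t\le0.226,\quad q^2-A_{T-1}\le0.072.$$
The fifth holds because $2\mu-q^2$ decreases from $5/12$ as $q$ increases from $1/2$. The sixth holds because $q^2-A_{T-1}=q^2\big(1+q-\frac2{1+q}\big)$ is increasing in $q$.

*Periods before $S$.* For $t<S$, group the cross teams and repeated pairs of period $t$ with the joins of period $t+1$. Let $\xi=(1-q^2)(u_t-2d_t)/d_t$, which lies in $[0,3/4]$. In units of $(1-\mu)^2d_t$, the group contributes $1+qp^2+\xi\ge1.11+\xi$ to $X$. Its reduced cost is
$$(2\Delta+q^2)A_t+2\Delta q^4+q\sigma^n_{t+1}+\xi(q^2-A_t).$$

If $t=T-1$, this is at most $0.13+0.072\,\xi$. If $t<T-1$, then $q\sigma^n_{t+1}=2\Delta A_t$, so it is at most
$$0.462A_t+0.008+\xi(0.294-A_t).$$
Both bounds are at most $0.13(1.11+\xi)$. For the second, which is bilinear, it suffices to check the four corners of $[0,0.226]\times[0,3/4]$.

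*The remaining periods.* If $T=S$, the remaining repeated pairs have reduced cost zero, and there is no loss after period $T$.

Suppose $T=S+1$. Write $(u,d,s)$ for the state in period $S$, and let $v=u-d$. By (7), the mass of pairs repeated in period $S+2$ is $g^+$, where
$$g=v-(2\mu+4\mu^2)d+(1-2q^2-2\mu q^2)s.$$

- If $u<2d$, then $g\le v-\frac{10}9d+\frac13s\le v-\frac{17}{18}d\le\frac v{18}<\frac d{18}$.
- Otherwise the stopping rule gives $u-2d+(r-\mu-\mu^2)d+(1-2q^2)s<0$. Hence $g<(\mu-3\mu^2)d\le0$.

Since $g<(2\mu)^3d$, there is no loss after period $S+2$. The remaining excess is therefore at most $rv(0.072+1/18)\le0.13\,rv$. The pairs repeated in period $S$ contribute $rv$ to $X$, so the total excess is at most $0.13X$.

Finally, $C_t\le m_t-y_{t+1}\le m_t-m_{t+1}$, so $X\le m_2=\frac12-q^2\le p^2$. Thus $X$ is at most two thirds of the regret $p^2/2+X$. The regret is therefore at most $L_T/(1-0.13\cdot\frac23)<1.095\,L_T$. ∎

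### Proof of Proposition 6

Let $B_t$ be the mass of workers who are already known 0s at the start of period $t$ and whose team fails in that period. Counting the members of failed teams gives
$$2\sum_{t\le T}F_t=(q-y_{T+1})+\sum_{t\le T}B_t.$$
By (2), $y_{T+1}\le2\lambda C_T=2\lambda F_T+\lambda(p-q)$. So for every $T\ge3$,
$$\sum_{t\le T}F_t\ge\tfrac12(\lambda q+B_2+B_3)-\lambda F_T.\tag{10}$$

*Period 2.* The known 0s have mass $q^2$. Suppose a mass $\tau$ of them test members of pairs, and the rest are matched among themselves. Then $B_2=q^2-(1-\mu)\tau\ge\mu q^2$.

Let $D$ be the number of known 0s minus the number of known 1s after period 2. Consider a pair from period 1. If one member is found to be a 0, the other becomes a known 1, and the pair contributes nothing to $D$. Otherwise it contributes minus its number of tested members.

A tested member is a 0 with probability $\mu$. Her old partner is matched with a known 0 or with a member of another pair, and so is found to be a 0 with probability at least $\mu^2$. These events are disjoint. Therefore
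$$\mathrm E[D]/N\ge q^2-\tau(1-\mu-\mu^2)\ge q^2\mu(1+\mu).$$

*Period 3.* At least $D$ known 0s are matched with workers who are not known 1s. Consider such a worker $i$ who is unknown. She has at most two past teammates, and neither is a known 0. Each of them is a 1 with probability at least $p$, given the history and all other types. Flipping $\theta_i$ gives
$$\Pr(\theta_i=0)=\lambda\Pr(\theta_i=1\text{ and all her past teammates are 1s})\ge\lambda p^2\Pr(\theta_i=1).$$
So $\Pr(\theta_i=0)\ge pq/(1+pq)$. The same bound is trivial if $i$ is a known 0. Hence $B_3\ge q^2\mu(1+\mu)\,pq/(1+pq)$.

Since $\lambda q=q^2(1+\lambda)$ and $\lambda\le1$, (10) now gives $\sum_{t\le T}F_t\ge L(p)-F_T$. Choose $T\in\{3,\dots,T_0\}$ to minimize $F_T$. Then
$$\Big(1+\frac1{T_0-2}\Big)\sum_{t\le T_0}F_t\ge L(p).$$
Let $N\to\infty$ and then $T_0\to\infty$. ∎

### Proof of Proposition 7

*There are enough pairs.* Suppose that step 3 calls for a mass $z>0$ of chains. Then every 3-path and 4-path is being closed in this period. Give each worker the score $\Pr(\theta_i=0\mid\text{history})-q$. The expected total score is zero.

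A single has score zero, and a permanent team has score $1-2q\ge0$. The expected numbers of 0s in a 3-path and a 4-path are $(3\lambda+2\lambda^2)/Z_3$ and $(4\lambda+6\lambda^2)/Z_4$. Both are at least $2q$ when $\lambda\le1$. So each path, together with the spare 0s that close it, has nonnegative score.

The spare 0s of step 3 have total score $2pz$, and each pair has score $-2q\mu$. Hence the mass of pairs is at least
$$\frac{pz}{q\mu}=\frac{1-q^2}{q^2}\,z\ge3z.$$

*Completed chains.* Call a chain *completed* once its paths have been closed and all resulting singles joined. The expected number of 1s minus 0s is conserved. It equals $2r$ for a pair, $0$ for a permanent team and $-1$ for a spare 0. So a completed chain uses up $2r$ spare 0s for each pair it uses up. Adding the rows of Lemma 1 gives:

| Completed chain | Failures | Pairs returned | Spare 0s used up |
|---|---|---|---|
| 2-chain | $\mu(2+q)$ | $p$ | $2p$ |
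| 3-chain | $\lambda(4+15\lambda+15\lambda^2)/Z^3$ | $Z_3/Z^2$ | $2(2+9\lambda+11\lambda^2)/Z^3$ |

Let $Q=1+4\lambda+5\lambda^2+\lambda^3$. Averaging with weights $1-\lambda$ and $\lambda$, a completed chain causes $f$ failures and uses up $e$ spare 0s, where
$$f=\frac{\lambda(1+3\lambda)\big(Q+(1+\lambda)Z\big)}{(1+\lambda)Z^3},\qquad e=\frac{2(1+3\lambda)Q}{(1+\lambda)Z^3}.$$
We have $e\le2$, because $(1+\lambda)Z^3-(1+3\lambda)Q=\lambda^2+4\lambda^3+5\lambda^4$.

*Every chain is completed in the limit.* Each chain reveals at least $2\mu$ new 0 workers on average. So the total mass of chains, and hence of all moves, is finite. Every spare 0, single and 3-path takes part in a move in every period, so their masses tend to zero.

It remains to treat the 4-paths. If chains are started in infinitely many periods, every 4-path is eventually closed. Otherwise let $t_0$ be the last such period. Let $\Psi$ be the mass of spare 0s, minus the net mass that would be used up by completing all current singles and paths. Joins and closings leave $\Psi$ unchanged.

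In period $t_0$ every single and every path is processed. The participants of each join or closing then make a nonnegative contribution to $\Psi$, and those of each chain contribute $2-e\ge0$ on average. So $\Psi\ge0$ after period $t_0$.

Completing a 4-path uses up a positive expected number of spare 0s. Indeed, closing it takes two, and leaves none with positive probability. Otherwise it leaves either two, or one together with a single, which yields $q^2$ more on average. Since the masses of spare 0s, singles and 3-paths tend to zero, $\Psi\ge0$ forces the mass of 4-paths to tend to zero as well.

*The regret.* The initial mass $q^2$ of spare 0s is used up, so the total mass of chains is $q^2/e$. Therefore
$$\sum_tF_t=\frac{q^2}2+\frac{q^2f}e=U(p).$$
In the notation of Lemma 2, $V\to0$ and $2ru\to p-q$. So the cost of finishing tends to zero, by the first bound of that lemma if $p=1/2$ and by the second if $p>1/2$.

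*The ratio.* Put
$$H=1+9\lambda+30\lambda^2+43\lambda^3+22\lambda^4+4\lambda^5,\qquad J=\lambda+8\lambda^2+22\lambda^3+24\lambda^4+6\lambda^5.$$
Expanding gives
$$L=\frac{q^2H}{2Z^2Z_3},\qquad\frac UL-1=\frac{\lambda^2}Q\cdot\frac JH.$$
For $0<\lambda\le1$ we have $Q\ge11\lambda^2$ and
$$61H-109J=61+440\lambda+958\lambda^2+225\lambda^3-1274\lambda^4-410\lambda^5\ge0.$$
The last inequality holds because the coefficients sum to zero and the negative ones multiply the highest powers. Hence $U/L\le1+61/1199<1.051$. ∎

### Proof of Proposition 8

The 1-chain is optimal for $p\le p_1$ by Proposition 4. For $p_1<p<1/2$, both $M_3$ and $M_4$ are positive, so (8) applies for small $x>0$. It improves on $R_1$ by at least
$$\mu^2x\big((2+q)\,r(1+2\mu)-1\big),$$
which is positive by (9). For $p\ge1/2$, we have $U<R_1$ because $(1+\lambda)Z<Q$. At $p=1/2$, the ratio $U/R_1$ is $28/33$.

We prove $R_-\ge\frac45R_1$ in the three remaining ranges.

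- For $p_1<p\le p_2$, we have $M_4\le\mu^3(2+q)q^2<0.04<\Delta$, so $M_5<0$. Then $R_1-R\le rM_4<0.014<p^2/10\le R_1/5$.
- For $p_2<p<1/2$, let $T$ be the last period with $M_T>0$. Apply (4) to the 1-chain with the multipliers of Proposition 5. Since $\sigma^\rho_t\le q^2r$ and, as before, $X\le\frac23R_1$, we get $R_1-L_T\le q^2X<R_1/5$.
- For $p\ge1/2$, we have $R_1/L=Z^3Z_3/H$, and
$$5H-4Z^3Z_3=1+9\lambda+26\lambda^2+15\lambda^3-34\lambda^4-12\lambda^5>0.\qquad∎$$

### Proof of Proposition 9

First let $p=1/2$. By Lemma 1, an epoch causes $\frac79+\frac49\cdot\frac12=1$ failure and uses up $5/3$ pairs on average.

The two types have equal mass, and a single is equally likely to be of either type. So the mass of pairs is always $3/2$ times that of spare 0s, and the pool always holds strictly more pairs than the epochs need. The total mass of epochs is finite, so the masses of spare 0s, singles and pairs all tend to zero. The total mass of epochs is thus $(3/8)/(5/3)=9/40$, and
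$$\sum_tF_t=\frac18+\frac9{40}=\frac7{20}.$$

Fix $T$. The limiting regret of the first $T$ periods is continuous in $p$ at $1/2$. So is the mass $W_T$ of workers still unknown after them.

In any later period, either every remaining 0–0 team is in an epoch or every pair is. In the first case $N_{00}$ is at most two per running epoch, and in the second case $N_{11}$ is at most one per running epoch. Each running epoch identifies at least one worker in every period. The regret after period $T$ is therefore at most $2W_T+o(1)$.

Letting $p\uparrow1/2$ and then $T\to\infty$ gives the bound $7/20$. For the 1-chain, each term in (1) is nonnegative and continuous in $p$, and the terms sum to $3/8$ at $p=1/2$. ∎
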